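# The Triangular Cost of Rank Allocation in Model Merging

Claude

*Autonomous unpublished manuscript*

## Abstract

SVD-based merging methods build a shared basis by stacking the leading singular vectors of each task, and a rank allocator decides how many each task contributes. The grouping theory of GRAM instead analyzes the optimal shared basis of rank $r$. We ask how much rank the best allocator must spend to compete with that basis. The answer is governed by the triangular number $N=r(r+1)/2$. With a total budget $R<N$, no allocator has a bounded approximation ratio for projection error. For every $R\ge N$, the optimal worst-case ratio is
$$1+\Theta\!\left(\frac{r^2}{R-N+r}\right).$$
The upper bound holds for any number of tasks of any rank. For tasks of rank at most $r$, the budget needed for ratio $1+\varepsilon$ is $(1+O(\sqrt\varepsilon))N/\varepsilon$, and the leading constant is sharp. For $m\le r$ tasks, the threshold for a bounded ratio is exactly $mr-\binom m2$. Allocators that read only singular values need at least $m(r-1)$.

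## 1 Introduction

Model merging combines fine-tuned models using their weights alone. A successful family of methods keeps the top $k_i$ singular triples of each task update, concatenates them and orthonormalizes the result [1]. GRAM, due to Wu and Pan [2], first partitions the tasks into coalitions by subspace geometry. It then chooses the $k_i$ within each coalition under a total rank budget.

Two different bases appear in the analysis of GRAM. Its partition guarantees concern the *optimal* rank-$r$ basis of a coalition, while its algorithm uses the *stacked* basis. Wu and Pan note that the two can differ, and they bound the error of the stacked basis by the energy of the discarded singular values. That bound gives no comparison with the optimum. It leaves open whether a better allocator could close the gap.

The obstacle is that an allocation buys prefixes. A task's $j$-th singular vector comes only with the $j-1$ before it. Those earlier vectors may be imprecise copies of directions that a heavier task needs very accurately, so they cannot replace the heavier task's own vectors. The $r$ shared directions then cost $1+2+\dots+r$. We show that this is exactly the worst case. Our contributions are as follows.

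1. **An exact threshold.** A bounded ratio is achievable if and only if the budget is at least $N=r(r+1)/2$. We also find the threshold for every coalition size, and show that grouping does not lower it.
2. **The full trade-off.** We determine the optimal excess error at every budget up to absolute constants. For tasks of rank at most $r$, we also determine its leading constant as the budget grows.
3. **A geometry-aware allocator.** The upper bounds combine volume sampling with greedy refinement. Their main ingredient is an inequality showing that statistical leverage cannot concentrate deep in the tasks' spectra.

## 2 Related Work

**Rank allocation in model merging.** TSV-Merge [1] divides rank equally among tasks. GRAM [2] pools the singular values and keeps the largest. Other recent rules use spectral energy [3] or spectral entropy [4]. Proposition 5.4 applies to every deterministic rule that reads only spectra. AdaRank [5] and utility-based methods [6, 7] select components by criteria other than magnitude. Our results quantify the worst-case cost of insisting on the leading components. Shamrai [8] bounds the optimal shared-basis error in order to cluster matrices. That error is our benchmark.

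**Column subset selection.** If arbitrary singular vectors may be chosen, the problem becomes column subset selection. Then $r$ columns give ratio $r+1$ [9], and $n\ge r$ columns give ratio $(n+1)/(n+1-r)$ [10]. About $r/\varepsilon$ columns are necessary for ratio $1+\varepsilon$ [10, 11]. These are the closest earlier results. Completing each chosen column to a prefix multiplies the budget by up to the task rank. Recent work on block selection [12] studies greedy volume pivoting over whole blocks.

**Distributed PCA.** The top $O(r/\varepsilon)$ components of each local matrix suffice for relative-error PCA [13, 14]. This is an allocation of cost $O(mr/\varepsilon)$. Combining the truncation with [10] gives $O(r^2/\varepsilon^2)$. The table compares these consequences with our results. Its first three rows concern tasks of rank at most $r$.

| Quantity | From [10, 11, 13, 14] | This paper |
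|---|---|---|
| Least budget with bounded ratio | between $r$ and $r^2$ | exactly $N$ |
| Ratio for $N\le R<r^2$ | no upper bound | $\Theta(r^2/(R-N+r))$ |
| Budget for $1+\varepsilon$, to leading order | between $r/\varepsilon$ and $r^2/\varepsilon$ | $N/\varepsilon$ |
| Budget for $1+\varepsilon$, any task ranks | $O(r^2/\varepsilon^2)$ | $\Theta(r^2/\varepsilon)$ |

**Borrowed techniques.** The expected-error calculations in Lemma A.2 are known [9, 15, 16]. Controlling determinantal cumulants by the variance, as in Lemma A.3, is familiar from [17, 18]. The greedy stage follows the pattern of greedy column selection [19]. Two of our lower bounds adapt the examples of [9, 11] to prefixes.

## 3 Preliminaries

**Task updates.** We consider one layer and one coalition $\Delta W_1,\dots,\Delta W_m\in\mathbb R^{d\times d_{\rm in}}$, with $d\ge r$. Fix a compact SVD of each update, with singular values $\sigma_{i,1}\ge\sigma_{i,2}\ge\cdots$ and left singular vectors $u_{i,j}$. Let $A=\sum_i\Delta W_i\Delta W_i^\top$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenvectors $f_x$. Write $P$ for the projector onto $F=\operatorname{span}(f_1,\dots,f_r)$, and $P^\perp=I-P$. The optimal-basis error is
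$$\mathrm{OPT}=\min_{B^\top B=I_r}\sum_i\|(I-BB^\top)\Delta W_i\|_F^2=\operatorname{tr}(P^\perp A).$$

**Allocations.** An allocation is an integer vector $\mathbf k$ with $0\le k_i\le\operatorname{rank}\Delta W_i$. Its cost is $\sum_ik_i$. Let $\Pi_{\mathbf k}$ project onto $\operatorname{span}\{u_{i,j}:j\le k_i\}$. The stacked-basis error is
$$\mathcal E(\mathbf k)=\sum_i\|(I-\Pi_{\mathbf k})\Delta W_i\|_F^2 .$$

**Approximation ratio.** Let $\Gamma_m(r,R)$ be the least $\gamma$ such that every coalition of at most $m$ tasks, each of rank at most $r$, has an allocation of cost at most $R$ with $\mathcal E\le\gamma\,\mathrm{OPT}$. The dimensions are unrestricted, and $\Gamma_m=\infty$ if no such $\gamma$ exists. Put $\Gamma=\sup_m\Gamma_m$, and define $\Gamma^{\rm full}$ likewise with no restriction on task ranks. Finally, put
$$N=\frac{r(r+1)}2,\qquad N_m=\sum_{t=0}^{r-1}\min(m,r-t).$$
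Thus $N_m=mr-\binom m2$ for $m\le r$, and $N_m=N$ for $m\ge r$.

## 4 Method: Geometry-Aware Rank Allocation

The allocator has three stages. **(1)** It rewrites the tasks as weighted prefix subspaces. **(2)** It samples a cheap initial allocation. **(3)** It extends that allocation greedily.

### 4.1 Prefix Blocks

A *block* $s=(i,k)$ has length $k_s=k$, subspace $U_s=\operatorname{span}(u_{i,1},\dots,u_{i,k})$, projector $P_s$ and weight $\alpha_s=\sigma_{i,k}^2-\sigma_{i,k+1}^2$. Singular values beyond the rank are zero, and blocks of weight zero are omitted. With $\rho_s=\operatorname{tr}(P^\perp P_s)$,
$$A=\sum_s\alpha_sP_s,\qquad \mathrm{OPT}=\sum_s\alpha_s\rho_s,\qquad k_s\le r+\rho_s. \tag{1}$$

### 4.2 Volume Sampling with Prices

For a matrix $V$ of full row rank $n$, let $\mathrm{Vol}(V)$ be the law on $n$-element column sets with $\Pr(S)\propto\det(V_S)^2$. By Cauchy–Binet, column $v_c$ is chosen with probability equal to its *leverage* $v_c^\top(VV^\top)^{-1}v_c$. The following lemma controls the expected cost of a sample.

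**Lemma 4.1 (Leverage and depth).** *For finitely many $s$, let $\alpha_s>0$ and let $v_{s,1},\dots,v_{s,n_s}$ be orthonormal. Suppose the columns $y_{s,j}=\sqrt{\alpha_s}\,v_{s,j}$ span $\mathbb R^n$, and let $\ell_{s,j}$ be their leverages. Then for $0\le t\le n$,*
$$\sum_s\sum_{j>t}\ell_{s,j}\le n-t.$$

We call $j$ the *depth* of $y_{s,j}$. Summing over $t$ shows that a volume sample has expected total depth at most $n(n+1)/2$.

### 4.3 Greedy Refinement

Define $X(\mathbf k)=\sum_{x\le r}\lambda_x\|(I-\Pi_{\mathbf k})f_x\|^2$, so that $X\le\mathcal E\le\mathrm{OPT}+X$. A greedy step extends the allocation to contain the block $s$ that maximizes the decrease of $X$ divided by $k_s$.

**Lemma 4.2 (Progress per unit of rank).** *If $\mathrm{OPT}>0$ and $X>0$, then adding some block $s$ decreases $X$ by at least*
$$k_s\cdot\frac{X^2}{N\,(\sqrt{\mathrm{OPT}}+\sqrt X)^2}.$$

## 5 Results

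### 5.1 The Threshold

**Theorem 5.1 (Exact threshold).** *If $R<N_m$, then $\Gamma_m(r,R)=\infty$. Conversely, every coalition of $m$ tasks of arbitrary ranks has an allocation of cost at most $N_m$ with $\mathcal E\le2(r+1)(N_m+2)\,\mathrm{OPT}$.*

For scale, the Flan-T5-Base coalitions in [2] have six and two tasks, with $r=16$. The thresholds for these sizes are $81$ of the $96$ available directions, and $31$ of $32$.

### 5.2 The Trade-off above the Threshold

**Theorem 5.2 (Optimal ratio at every budget).** *There is an absolute constant $c_0$ such that for all $r\ge1$ and $R\ge N$,*
$$\frac1{42}\cdot\frac{r^2}{R-N+r}\;\le\;\Gamma(r,R)-1\;\le\;\Gamma^{\rm full}(r,R)-1\;\le\;c_0\,\frac{r^2}{R-N+r}.$$

In particular, one additional direction takes the ratio from infinity at $R=N-1$ to $\Theta(r)$ at $R=N$.

**Theorem 5.3 (Sharp leading constant).** *For $0<\varepsilon\le1$, the least $R$ with $\Gamma(r,R)\le1+\varepsilon$ satisfies*
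$$\frac N\varepsilon\le R\le\frac N\varepsilon+\frac{19N}{\sqrt\varepsilon}.$$
*The same holds for $\Gamma^{\rm full}$ with $r/\varepsilon$ added to the upper bound.*

### 5.3 Effects of Geometry and Grouping

The budgets in Theorems 5.2 and 5.3 do not grow with the number of tasks. This requires looking at the singular vectors.

**Proposition 5.4 (Spectra are insufficient).** *Let $r\ge2$. A deterministic allocator that reads only singular values and has budget below $m(r-1)$ has unbounded ratio on coalitions of $m$ tasks of rank at most $r$.*

For a partition $\pi$, let $\mathrm{Err}(\pi)$ be the sum of the optimal-basis errors of its groups, as in [2].

**Corollary 5.5 (Grouping leaves the threshold unchanged).** *Consider tasks of rank at most $r$, with $K$ groups and budget $R$ per group. If $R\ge N$, every partition $\pi$ admits stacked bases of total error at most $\Gamma(r,R)\,\mathrm{Err}(\pi)$. If $R<N$, no joint choice of partition and allocations has bounded ratio against $\min_\pi\mathrm{Err}(\pi)$.*

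## 6 Conclusion

A stacked basis can always compete with the optimal rank-$r$ basis precisely when its budget reaches $r(r+1)/2$. The same number is the leading constant at high accuracy. For unrestricted selection of singular vectors, both roles are played by $r$. Restricting to prefixes therefore costs a factor of exactly $(r+1)/2$ in both regimes.

**Limitations.** The results concern worst-case projection error. They do not bound downstream accuracy or the fitting error within the chosen subspace, and we report no experiments. The hard instances for Theorems 5.1–5.3 use tasks of very different magnitudes. The allocator reads all the updates, so its budget is not a communication bound. The constant $c_0$ is large and has not been optimized.

**Future work.** For unrestricted task ranks, Theorem 5.3 places the leading constant between $N$ and $N+r$, and its exact value remains open. It would also be useful to know the trade-off when all singular values lie in a bounded range.

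## A Deferred Theoretical Analysis

This appendix states the auxiliary results. All proofs are in Appendix B.

### A.1 Tools for the Upper Bounds

Consider a finite family of columns $w_c=y_c+z_c$ with $y_c\in F$ and $z_c\perp F$. Let $W,Y,Z$ be the corresponding matrices, with $Y$ written in orthonormal coordinates of its column space. Thus $Y$ has full row rank $n\le r$. Let $\ell_c$ be its leverages, and put
$$\zeta=\sum_c\|z_c\|^2,\qquad \mathrm{err}(S)=\sum_c\operatorname{dist}^2(w_c,\operatorname{span}W_S).$$

**Lemma A.1 (Lifting).** *For every integer $h\ge0$ there are columns $w_{s,j}$, indexed by some of the blocks $s$ and by $1\le j\le n_s$, such that:*

1. *$y_{s,j}=\sqrt{\alpha_s}\,v_{s,j}$ with $v_{s,1},\dots,v_{s,n_s}$ orthonormal, and $\zeta\le2\,\mathrm{OPT}$;*
2. *$w_{s,j}$ lies in a prefix of length at most $j+h$ of the task of $s$;*
3. *every allocation satisfies $\mathcal E(\mathbf k)\le\sum_c\|(I-\Pi_{\mathbf k})w_c\|^2+\bigl(2+\frac{2r}{h+1}\bigr)\mathrm{OPT}$.*

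If this family is empty, part 3 gives the bounds we need with the empty allocation. We therefore assume it is nonempty.

**Lemma A.2 (Sampling).** *For any family as above:*

*(a) If $S\sim\mathrm{Vol}(Y)$, then $\mathbb E\,\mathrm{err}(S)\le(r+1)\zeta$.*

*(b) Let $\lambda>0$, and let $S$ consist of the columns of $W$ in a sample from $\mathrm{Vol}([W,\sqrt\lambda I])$. Then $\mathbb E\,\mathrm{err}(S)\le\zeta+r\lambda$. For every column set $J$, $\mathbb E|S\cap J|\le\sum_{c\in J}\ell_c+\zeta/\lambda$.*

**Lemma A.3 (Tilting).** *Give the columns of a full-row-rank matrix $V$ prices $p_c\in[0,D]$, where $D>0$. Let $p(S)=\sum_{c\in S}p_c$ have mean $\bar p$ under $\mathrm{Vol}(V)$. Obtain $\widetilde V$ by multiplying column $c$ by $\mathrm e^{-p_c/(2D)}$. Then for $g>0$,*
$$\Pr_{S\sim\mathrm{Vol}(\widetilde V)}[p(S)<\bar p+g]\ge\frac{2g}{2g+D}.$$

Tilting preserves spans and multiplies squared norms by factors in $[1/\mathrm e,1]$. So the error bounds of Lemma A.2 hold for the original columns under the tilted law, with an extra factor $\mathrm e$. In part (b), the identity columns always have price zero.

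**Proposition A.4.** *There is an absolute constant $c_1$ with $\Gamma^{\rm full}(r,N)\le c_1r$.*

**Proposition A.5.** *For integers $1\le h\le r$, $\Gamma^{\rm full}(r,N+4rh)\le26r/h$.*

### A.2 A Tool for the Lower Bounds

Take $m$ pairs $(y_c,z_c)\in\mathbb R^r\times\mathbb R^{d'}$ with $y_c\ne0$. Let the price $p_c$ be the index of the first nonzero coordinate of $y_c$. With $\inf\emptyset=\infty$, define
$$\mathrm{err}_\infty(S)=\sum_c\inf\Bigl\{\bigl\|z_c-\sum_{a\in S}\beta_az_a\bigr\|^2:\ \sum_{a\in S}\beta_ay_a=y_c\Bigr\}.$$

**Lemma A.6 (Padding).** *There is a sequence of coalitions in which task $c$ has rank $p_c$ and distinct singular values, such that $\limsup\mathrm{OPT}\le\sum_c\|z_c\|^2$ and every allocation satisfies*
$$\liminf\mathcal E(\mathbf k)\ge\mathrm{err}_\infty(\{c:k_c=p_c\}).$$

There are finitely many allocations. Hence $\Gamma_m(r,R)\ge\min_{p(S)\le R}\mathrm{err}_\infty(S)\big/\sum_c\|z_c\|^2$, and $\Gamma_m(r,R)=\infty$ if this minimum is infinite.

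## B Proof Details

### B.1 Proof of Lemma 4.1

The case $t=0$ holds because leverages sum to $n$. For $t\ge1$, let $C=\sum y_{s,j}y_{s,j}^\top$. Let $G$ project onto its top $t$ eigenvectors, and let $1/\theta$ be its $t$-th largest eigenvalue. Then $C^{-1}G\preceq\theta G$ and $C^{-1}(I-G)\succeq\theta(I-G)$.

Let $H_s$ and $T_s$ project onto the spans of the $v_{s,j}$ with $j\le t$ and $j>t$, respectively. If $T_s\ne0$, then $\operatorname{tr}H_s=t=\operatorname{tr}G$, so
$$\operatorname{tr}(C^{-1}GT_s)\le\theta\operatorname{tr}(G(I-H_s))=\theta\operatorname{tr}((I-G)H_s)\le\operatorname{tr}(C^{-1}(I-G)H_s).$$
It follows that
$$\operatorname{tr}(C^{-1}T_s)\le\operatorname{tr}\bigl(C^{-1}(I-G)(H_s+T_s)\bigr),$$
which also holds when $T_s=0$. Multiply by $\alpha_s$ and sum over $s$. The left side becomes $\sum_s\sum_{j>t}\ell_{s,j}$, and the right side becomes $\operatorname{tr}(I-G)=n-t$. ∎

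### B.2 Proof of Lemma 4.2

Write $Q=I-\Pi_{\mathbf k}$ and $\eta_s=(\sqrt{\rho_s}+\|QPP_s\|_F)^2$.

**Step 1: an inequality for one block.** We claim that for $0\le t<r$,
$$k_s\sum_{t<x\le r}\|QP_sf_x\|^2\le\eta_s\sum_{t<x\le r}x\,\|P_sf_x\|^2. \tag{2}$$
Put $k=k_s$ and $P_{>t}=\sum_{t<x\le r}f_xf_x^\top$. Choose an orthonormal basis $g_1,\dots,g_k$ of $U_s$ diagonalizing $P_sP_{>t}P_s$, with eigenvalues $1\ge\mu_1\ge\dots\ge\mu_k\ge0$. Set
$$\mu'=\sum_{j\ge2}\mu_j,\qquad b_j=\max(\|Qg_j\|^2,\|P^\perp g_j\|^2)\le1,\qquad b=\sum_jb_j.$$
Since $\sqrt{b_j}\le\|P^\perp g_j\|+\|QPg_j\|$, Minkowski's inequality gives $b\le\eta_s$.

Next, $1-b_l\le\|Pg_l\|^2=\mu_l+\|(P-P_{>t})g_l\|^2$, and the last terms sum over $l$ to at most $t$. Therefore
$$kb_j=b_j+b_j\sum_{l\ne j}b_l+b_j\sum_{l\ne j}(1-b_l)\le b+b_j\Bigl(t+\sum_{l\ne j}\mu_l\Bigr).$$
We also have $\mu_j\sum_{l\ne j}\mu_l\le\mu'$. This is clear for $j=1$. For $j\ge2$, use $\mu_j\mu_1\le\mu_j$, and $\mu_j\mu_l\le\mu_l$ for the other terms. The left side of (2) is thus
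$$k\sum_j\mu_j\|Qg_j\|^2\le\sum_j\mu_j\,kb_j\le b(\mu_1+\mu')+b(t\mu_1+\mu')\le\eta_s\bigl((t+1)\mu_1+2\mu'\bigr).$$
On the other hand, $\|P_sf_{t+1}\|^2\le\mu_1$, so
$$\sum_{t<x\le r}x\|P_sf_x\|^2\ge(t+2)(\mu_1+\mu')-\mu_1\ge(t+1)\mu_1+2\mu'.$$
This proves (2).

**Step 2: weighting the directions.** Since $\mathrm{OPT}>0$, the sequence $(1/\lambda_x)_{x\le r}$ is finite and nondecreasing. It is therefore a nonnegative combination of the indicators of $\{x>t\}$. So (2) gives
$$k_s\sum_{x\le r}\frac{\|QP_sf_x\|^2}{\lambda_x}\le\eta_sL_s,\qquad L_s:=\sum_{x\le r}\frac{x\|P_sf_x\|^2}{\lambda_x}.$$
By (1), $\sum_s\alpha_sL_s=N$ and $\sum_s\alpha_s\|QPP_s\|_F^2=X$. Minkowski's inequality then gives $\sum_s\alpha_s\eta_s\le(\sqrt{\mathrm{OPT}}+\sqrt X)^2$.

**Step 3: averaging over blocks.** Let $G_s$ project onto $QU_s$. Adding block $s$ decreases $X$ by $\delta_s=\sum_{x\le r}\lambda_x\|G_sf_x\|^2$. Let $\delta=\max_s\delta_s/k_s$. Since $QP_sf_x\in QU_s$, two applications of Cauchy–Schwarz give
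$$X=\sum_{x\le r}f_x^\top QAf_x=\sum_s\alpha_s\sum_{x\le r}\langle G_sf_x,QP_sf_x\rangle\le\sum_s\alpha_s\sqrt{\delta\,\eta_sL_s}\le\sqrt{\delta N}\,(\sqrt{\mathrm{OPT}}+\sqrt X).$$
Solving for $\delta$ proves the lemma. ∎

### B.3 Proof of Lemma A.1

Diagonalize the form $\|P^\perp u\|^2$ on $U_s$, with orthonormal eigenvectors $a_l$ and eigenvalues $\tau_l$. These eigenvalues sum to $\rho_s$. Let $U_s^+$ be spanned by the $a_l$ with $\tau_l\le1/2$, and let $P_s^+$ be its projector. Its codimension $h_s$ in $U_s$ satisfies $h_s\le2\rho_s$.

Discard block $s$ if $h_s>h$. Then $\rho_s\ge(h+1)/2$. By (1), its contribution to $\mathcal E$ is at most $\alpha_sk_s\le\alpha_s\bigl(1+\frac{2r}{h+1}\bigr)\rho_s$.

For a retained block, $\langle Pu,Pu'\rangle$ is an inner product on $U_s^+$. Put $n_s=\dim U_s^+$. For $j\le n_s$, the space $U_s^+$ meets the prefix of length $j+h_s$ in dimension at least $j$. Gram–Schmidt therefore gives a basis $g_{s,j}$, orthonormal for this inner product, with $g_{s,j}$ in that prefix. Set $w_{s,j}=\sqrt{\alpha_s}\,g_{s,j}$ and $v_{s,j}=Pg_{s,j}$. This gives part 2.

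The vectors $a_l/\sqrt{1-\tau_l}$ with $\tau_l\le1/2$ form another orthonormal basis for the same inner product. Hence
$$P_s^+\preceq\sum_jg_{s,j}g_{s,j}^\top=\sum_{\tau_l\le1/2}\frac{a_la_l^\top}{1-\tau_l}\preceq2P_s^+.$$
The right inequality gives $\zeta\le2\,\mathrm{OPT}$. The left inequality bounds the block's contribution to $\mathcal E(\mathbf k)$ by $\sum_j\|(I-\Pi_{\mathbf k})w_{s,j}\|^2+2\alpha_s\rho_s$. Summing over blocks proves part 3. ∎

### B.4 Proof of Lemma A.2

(a) Approximating $w_c$ by $W_SY_S^{-1}y_c$ gives $\mathrm{err}(S)\le\|Z-Z_SY_S^{-1}Y\|_F^2$. Fix a row $\xi$ of $Z$, and let $M$ be $Y$ with $\xi$ appended. For $c\notin S$, the Schur complement formula gives
$$\det(Y_S)^2\,(\xi_c-\xi_SY_S^{-1}y_c)^2=\det(M_{S\cup\{c\}})^2.$$
The sum over nonsingular $S$ and over $c$ is at most $(n+1)\det(MM^\top)\le(n+1)\det(YY^\top)\|\xi\|^2$. Divide by $\det(YY^\top)$ and sum over the rows of $Z$.

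(b) Let $L=W^\top W/\lambda$. By Cauchy–Binet, $\Pr(S)$ is proportional to the principal minor $\det L_S$. The inclusion probabilities form the diagonal of $M=I-(I+L)^{-1}$.

Put $L_0=Y^\top Y/\lambda$ and $M_0=I-(I+L_0)^{-1}$. The matrix $L-L_0$ is positive semidefinite with trace $\zeta/\lambda$, so $M\succeq M_0$. The ordered eigenvalues of $L$ dominate those of $L_0$, and $x/(1+x)$ is 1-Lipschitz on $[0,\infty)$. Thus $\operatorname{tr}(M-M_0)\le\zeta/\lambda$. Also $M_0\preceq Y^\top(YY^\top)^{-1}Y$, whose diagonal is $(\ell_c)$. These facts bound $\mathbb E|S\cap J|$ as stated.

Finally, $\det L_S\cdot\mathrm{err}(S)=\lambda\sum_{c\notin S}\det L_{S\cup\{c\}}$. Summing over $S$ gives $\mathbb E\,\mathrm{err}(S)=\lambda\,\mathbb E|S|\le r\lambda+\zeta$. ∎

### B.5 Proof of Lemma A.3

Let $B=\operatorname{diag}(p_c)$ and $\psi(\beta)=\log\det(V\mathrm e^{-\beta B}V^\top)$. Under $\mathrm{Vol}(V\mathrm e^{-\beta B/2})$, the price has mean $-\psi'(\beta)$ and variance $\psi''(\beta)$.

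Write $B$ in block form with respect to the row space of $V\mathrm e^{-\beta B/2}$ and its orthogonal complement. Then $\psi(\beta+u)-\psi(\beta)=\log\det\bigl((\mathrm e^{-uB})_{11}\bigr)$. Expanding to third order in $u$ gives
$$\psi''(\beta)=\|B_{12}\|_F^2,\qquad \psi'''(\beta)=\operatorname{tr}(B_{21}B_{11}B_{12})-\operatorname{tr}(B_{12}B_{22}B_{21}).$$
Both traces lie in $[0,D\psi''(\beta)]$, so $|\psi'''|\le D\psi''$.

Let $v=\psi''(1/D)$. Then $\psi''(\beta)\ge v\,\mathrm e^{D\beta-1}$ on $[0,1/D]$. Integrating shows that the tilted mean is at most $\bar p-v/(2D)$. Its gap to $\bar p+g$ is at least $g+v/(2D)$, whose square is at least $2gv/D$. Cantelli's inequality bounds the failure probability by $D/(D+2g)$. If $v=0$, the failure probability is zero. ∎

### B.6 Proof of Proposition A.4

Use Lemma A.1 with $h=0$. The expected total depth of a volume sample is at most $N$, but we need the cost to be at most $N$ with constant probability. When necessary, we buy one block in advance to create slack.

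Let $C=YY^\top$ have eigenvalues $\gamma_1\ge\dots\ge\gamma_n>0$, and work in its eigenbasis. Put
$$\mu_s=\alpha_s\sum_{x<n_s}\gamma_x^{-1},\qquad \zeta_s=\sum_j\|z_{s,j}\|^2.$$

**Step 1: choosing the block.** If $\sum_s\mu_s<1/15$, set $k=0$, buy nothing and give every column price zero.

Otherwise, order the blocks by decreasing $n_s$, and take the shortest initial segment with $\sum\mu_s\ge1/15$. By averaging, it contains a block $s_0$ with $\mu_{s_0}>0$ and $\zeta_{s_0}/\mu_{s_0}\le15\zeta$. Set $k=n_{s_0}\ge2$, and buy the prefix of length $k$ of its task. In both cases,
$$\sum_{s:\,n_s>k}\mu_s<\frac1{15}. \tag{3}$$

**Step 2: the slack it creates.** Suppose $k>0$. Append $k$ *free* columns, obtained by scaling the columns of $s_0$ by $\sqrt{30/\mu_{s_0}}$ and mixing them by an orthogonal $k\times k$ matrix. They lie in the prefix already bought. Choose the mixing so that their $F$-parts $Y_*$ satisfy
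$$Y_*^\top C^{-1}Y_*=\operatorname{diag}(\beta_1,\dots,\beta_k),\qquad\beta_1\le\dots\le\beta_k.$$
The enlarged family has $\sum\|z_c\|^2\le451\zeta$. By interlacing, $\beta_j\ge30\alpha_{s_0}/(\mu_{s_0}\gamma_j)$, so $\sum_{j<k}\beta_j\ge30$.

In the enlarged family the free columns have leverages $\ell_j^*=\beta_j/(1+\beta_j)$. We claim that $\sum_jj\ell_j^*\ge4k/3$.

- If $\beta_{k-1}\ge9$, the last two terms contribute at least $0.9(2k-1)\ge4k/3$.
- Otherwise $\sum_{j<k}\ell_j^*\ge3$. Since $\ell_j^*$ is nondecreasing, $\sum_{j<k}j\ell_j^*\ge3k/2$.

Give the free columns price zero, and each original column of depth $j$ the price $\min(j,k)$. Put $N_0=\sum_{t=0}^{k-1}(n-t)$. Apply Lemma 4.1 to the enlarged family, with the free columns as one more block, and sum over $t<k$. This gives $\bar p\le N_0-4k/3$.

Let $\widetilde Y$ be the enlarged matrix of $F$-parts, tilted with $D=k$, and draw $S\sim\mathrm{Vol}(\widetilde Y)$. Lemma A.3 with $g=k/3$ gives
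$$\Pr[k+p(S)\le N_0]\ge\frac25. \tag{4}$$
When $k=0$, take $\widetilde Y=Y$ and $N_0=0$, so that (4) holds trivially.

**Step 3: the deep columns.** Let $S_{>t}$ be the columns of $S$ with depth greater than $t$. We show that
$$\Pr\bigl[\,|S_{>t}|\le n-t\ \text{ for all }k\le t<n\,\bigr]\ge\frac45. \tag{5}$$
Form $Y'$ from $\widetilde Y$ by zeroing the first $j-1$ coordinates of each column of depth $j>k$. For $t\ge k$, its columns of depth greater than $t$ lie in a space of dimension $n-t$. So $\det Y'_S\ne0$ implies the event in (5).

Let $M=\widetilde Y\widetilde Y^\top\succeq C/\mathrm e$, and put $O=M^{-1/2}\widetilde Y$ and $O'=M^{-1/2}Y'$. The rows of $O$ are orthonormal. By orthonormality within each block and by (3),
$$\|O-O'\|_F^2\le\mathrm e\sum_{s:\,n_s>k}\alpha_s\sum_{x<n_s}\gamma_x^{-1}\sum_jv_{s,j}(x)^2\le\frac{\mathrm e}{15}<\frac15.$$
In particular, $O'$ has full row rank. Let $O''$ have orthonormal rows with the same row space, and let $\theta_l$ be the principal angles between the row spaces of $O$ and $O''$. Cauchy–Binet and Cauchy–Schwarz give
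$$\Pr[\det Y'_S\ne0]=\sum_{S:\,\det O''_S\ne0}\det(O_S)^2\ge\det(OO''^\top)^2=\prod_l\cos^2\theta_l\ge1-\sum_l\sin^2\theta_l.$$
Since $\sum_l\sin^2\theta_l\le\|O-O'\|_F^2$, this proves (5).

**Step 4: combining.** Both events hold with probability at least $1/5$. When they do, an allocation containing $S$ costs at most
$$k+p(S)+\sum_{t\ge k}|S_{>t}|\le\frac{n(n+1)}2\le N.$$
By Lemma A.2(a), some such $S$ has $\mathrm{err}(S)\le5\mathrm e(r+1)\cdot451\zeta$. Lemma A.1 completes the proof. ∎

### B.7 Proof of Proposition A.5

If $\mathrm{OPT}=0$, use Proposition A.4. Otherwise apply Lemma A.1 with parameter $h$, and Lemma A.2(b) with $\lambda=2\,\mathrm{OPT}/h$, so that $\zeta/\lambda\le h$. Price a column of depth $j$ at $j+h\le2r$. By Lemma 4.1,
$$\bar p=\sum_{t=0}^{r-1}\mathbb E|S_{>t}|+h\,\mathbb E|S|\le N+rh+h(r+h)\le N+3rh.$$
Tilt with $D=2r$ and take $g=r$. With probability at least $1/2$ the price is at most $N+4rh$. Some such $S$ has
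$$\mathrm{err}(S)\le2\mathrm e(\zeta+r\lambda)\le8\mathrm e\,(r/h)\,\mathrm{OPT}.$$
Lemma A.1 adds at most $4(r/h)\,\mathrm{OPT}$, and $8\mathrm e+4<26$. ∎

### B.8 Proof of Lemma A.6

Let $\tau\to\infty$, and put $s_x=\tau^{2(r+1-x)}$ and $D_\tau=\operatorname{diag}(s_1,\dots,s_r)$. Fix constants $M_1>\dots>M_r>\max_c\|y_c\|$. Task $c$ has the nonzero columns
$$w_{c,l}=(M_ls_{p_c}e_l,\ 0,\ \tau^{-1}e_{c,l})\quad(l<p_c),\qquad w_c=(D_\tau y_c,\ z_c,\ 0),$$
where the $e_{c,l}$ are new orthonormal coordinates. These columns are orthogonal, because $y_c$ vanishes before coordinate $p_c$. For large $\tau$ their norms strictly decrease in the listed order. They are therefore the task's scaled singular vectors, with $w_c$ last. Projecting onto the first $r$ coordinates shows that $\mathrm{OPT}\le\sum_c\|z_c\|^2+mr\tau^{-2}$.

Fix an allocation and put $S=\{c:k_c=p_c\}$. Suppose that along a subsequence the squared distance from $w_c$ to the selected span tends to $\Delta<\infty$. Write the residual as
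$$w_c-\sum_{a\in S}\beta_aw_a-\sum_{a,l}\gamma_{a,l}w_{a,l}.$$
Its new coordinates force $\gamma_{a,l}=O(\tau)$. Divide its $l$-th coordinate by $s_l$, and use $s_{p_a}/s_l\le\tau^{-2}$ for $l<p_a$. This gives $y_c-\sum_a\beta_ay_a=O(1/\tau)$. Also $\|z_c-\sum_a\beta_az_a\|^2\le\Delta+o(1)$.

The vectors $(y_c,z_c)-\sum_a\beta_a(y_a,z_a)$ are thus bounded, and they lie in a fixed closed affine space. A limit point has first part zero and second part of squared norm at most $\Delta$. So $\Delta$ is at least the $c$-th term of $\mathrm{err}_\infty(S)$. Summing over $c$ proves the lemma. ∎

### B.9 Proof of Theorem 5.1

*Lower bound.* Apply Lemma A.6 to the pairs $(e_x,0)$ with $r-\min(m,r)<x\le r$. Their prices sum to $N_m$, and omitting any one makes $\mathrm{err}_\infty$ infinite.

*Upper bound.* Use Lemma A.1 with $h=0$, and draw $S\sim\mathrm{Vol}(Y)$. Let $k_i$ be the greatest depth sampled from task $i$, or zero if there is none. The cost is
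$$\sum_{t=0}^{r-1}|\{i:k_i>t\}|\le\sum_{t=0}^{r-1}\min(m,|S_{>t}|).$$
By Lemma 4.1, its mean is at most $N_m$. The cost is an integer, so by Markov's inequality it is at most $N_m$ with probability at least $1/(N_m+1)$. By Lemma A.2(a), some such sample has $\mathrm{err}(S)\le2(r+1)(N_m+1)\,\mathrm{OPT}$. Lemma A.1 adds $2(r+1)\,\mathrm{OPT}$. ∎

### B.10 Proof of Theorem 5.3

*Lower bound.* Fix $n>R$. For each $x\le r$, take the $n$ pairs $(e_x,\sqrt{x/n}\,g_{x,l})$, $l\le n$, with all $g_{x,l}$ orthonormal. Then $\sum\|z_c\|^2=N$.

Let $S$ have price at most $R$ and finite error. It contains $n_x\ge1$ pairs of each type $x$, with $\sum_xxn_x\le R$. In representing an omitted pair of type $x$, the coefficients on that type must sum to one. Each omitted pair therefore contributes at least $(x/n)(1+1/n_x)$. By Cauchy–Schwarz,
$$\mathrm{err}_\infty(S)\ge\Bigl(1-\frac Rn\Bigr)\sum_xx\Bigl(1+\frac1{n_x}\Bigr)\ge\Bigl(1-\frac Rn\Bigr)\Bigl(N+\frac{N^2}R\Bigr).$$
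Applying Lemma A.6 and letting $n\to\infty$ gives
$$\Gamma(r,R)\ge1+N/R. \tag{6}$$

*Upper bound.* By Theorem 5.1 we may assume $\mathrm{OPT}>0$. Suppose all blocks have length at most $q$. Proposition A.5 with $h=r$ gives an allocation of cost at most $N+4r^2\le9N$ with $\xi:=X/\mathrm{OPT}\le26$.

Take greedy steps until $\xi\le\varepsilon$, at which point $\mathcal E\le(1+\varepsilon)\mathrm{OPT}$. The process terminates because each step enlarges the span. The function $\phi(\xi)=(1+\sqrt\xi)^2/\xi^2$ is decreasing. By Lemma 4.2, a step from $\xi$ to $\xi'$ costs at most $N\phi(\xi)(\xi-\xi')\le N\int_{\xi'}^\xi\phi$. Charging the last step separately, the total cost is at most
$$9N+N\int_\varepsilon^{26}\phi+q\le9N+N\Bigl(\frac1\varepsilon+\frac4{\sqrt\varepsilon}+\ln\frac{26}\varepsilon\Bigr)+q\le\frac N\varepsilon+\frac{18N}{\sqrt\varepsilon}+q.$$
For tasks of rank at most $r$, take $q=r\le N$.

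For arbitrary ranks, split $A=A'+A''$, where $A''$ collects the blocks with $k_s\ge r+r/\varepsilon$. By (1), these blocks satisfy $k_s\le(1+\varepsilon)\rho_s$. The remaining blocks form a coalition with the same ordered singular vectors. Its optimum $\mathrm{OPT}'$ satisfies
$$\mathrm{OPT}\ge\mathrm{OPT}'+\frac{\operatorname{tr}A''}{1+\varepsilon}.$$
Apply the preceding argument to that coalition, with $q\le r+r/\varepsilon$. On the original coalition the resulting error is at most $(1+\varepsilon)\mathrm{OPT}'+\operatorname{tr}A''\le(1+\varepsilon)\mathrm{OPT}$. ∎

### B.11 Proof of Theorem 5.2

*Upper bound.* Put $H=R-N$.

- If $H<4r$, use Proposition A.4 and $r^2/(H+r)\ge r/5$.
- If $4r\le H<21r^2$, use Proposition A.5 with $h=\min(r,\lfloor H/(4r)\rfloor)\ge H/(21r)$.
- If $H\ge21r^2$, use Theorem 5.3 with $\varepsilon=21r^2/H$. Its budget is at most $21r^2/\varepsilon=H\le R$.

*Lower bound.* Put $u=(R-N+r)/r\ge1$ and $\Lambda=r/u$. We must show that $\Gamma-1\ge\Lambda/42$. If $\Lambda<40$, then $R\le ru+r^2/2\le21ru$, and (6) gives the claim.

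Suppose $\Lambda\ge40$. Let $L=\lceil4u\rceil\le5u$ and $b=\lfloor r/(2L)\rfloor\ge4$. Choose $L$ disjoint intervals of length $b$ among the indices in $(r/2,r]$. For each interval $I=\{a+1,\dots,a+b\}$, take $b+1$ pairs whose $y$-parts are
$$e_{a+1},\quad e_{a+2}-e_{a+1},\quad\dots,\quad e_{a+b}-e_{a+b-1},\quad-e_{a+b}.$$
Their prices are $a+1,a+1,a+2,\dots,a+b$. Give them a common unit $z$-part $g_I$, orthogonal across intervals. For each index $x$ outside the intervals, take the pair $(e_x,0)$. Then $\sum\|z_c\|^2=L(b+1)$.

Within an interval, the only linear dependence among the $y$-parts is that they sum to zero. A set of finite error therefore contains every outside pair and omits at most one pair per interval.

- An interval with one omission contributes error $(b+1)^2$ and costs at least $\sum_{x\in I}x-b$.
- A complete interval costs at least $\sum_{x\in I}x+r/2$.

If $L'$ intervals are complete, then $R\ge N-r+L'r/2$. Hence $L'\le2u\le L/2$. Lemma A.6 gives
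$$\Gamma(r,R)\ge\frac{b+1}2\ge\frac r{4L}\ge\frac\Lambda{20}\ge1+\frac\Lambda{40}.\qquad∎$$

### B.12 Proofs of Proposition 5.4 and Corollary 5.5

*Proposition 5.4.* Give every task the singular values $r-1,r-2,\dots,1$. The allocator omits the last singular vector of some task $i_0$, whatever the singular vectors are. Choose
$$u_{i,j}=\cos\theta\,e_j+\sin\theta\,e_{i,j},$$
with new orthonormal coordinates $e_{i,j}$, except that $u_{i_0,r-1}=e_r$. This last vector is orthogonal to everything selected, so $\mathcal E\ge1$. As $\theta\to0$, $\mathrm{OPT}\to0$. ∎

*Corollary 5.5.* The first statement follows by allocating within each group. For the second, take $K$ mutually orthogonal copies of the hard sequence in B.9 with $m=r$. Grouping by copies gives $\mathrm{Err}\to0$.

Any solution with $R<N$ spends less than $KN$ in total, and hence less than $N$ on some copy. Enlarging every group's basis to the span of all selected vectors can only decrease the error. That span splits orthogonally across the copies, so by Lemma A.6 the error on that copy tends to infinity. ∎
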